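# Degree-Constrained Network Flows: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A flow is *d-furcated* if no node sends flow along more than $d$ arcs. Donovan, Shepherd, Vetta and Wilfong proved that, in a single-sink network with uniform node capacities and for any integer $d\ge 2$, a fractional flow can be made $d$-furcated in polynomial time while its node congestion grows by a factor of at most $1+\frac1{d-1}$. We give a short, self-contained proof. The idea is to fill the unused capacity of each node with flow on a loop. Ordinary cycle cancelling in a bipartite graph then leaves a forest on which all nodes can be rounded simultaneously.

**Keywords:** network flows, bifurcated flows, node congestion, rounding

## 1. INTRODUCTION

Let $G=(V,A)$ be a directed network without loops or parallel arcs. Each node $v$ has a *demand* $r_v\ge 0$, which must be routed to a set of *sinks*; no arc leaves a sink. Given nonnegative arc values $x$, write $\mathrm{in}_x(v)$ and $\mathrm{out}_x(v)$ for the totals on the arcs entering and leaving $v$. The *load* of $v$ is

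$$\ell_x(v)=r_v+\mathrm{in}_x(v).$$

We call $x$ a (fractional) *flow* if $\mathrm{out}_x(v)=\ell_x(v)$ at every non-sink $v$. Node capacities are uniform, so the *congestion* of a flow is its maximum load, taken over all nodes. A flow is *$d$-furcated* if it is positive on at most $d$ arcs out of each node. The cases $d=1$ and $d=2$ are known as *confluent* and *bifurcated* flows. Such limits arise when a router can store only $d$ next hops per destination.

This model includes the usual one, in which there is a single sink $t$ whose load is not counted. Simply replace $t$ by giving each arc $(v,t)$ its own sink, with demand zero. The load of that sink is at most the load of $v$, so congestion and outdegrees are unaffected.

### 1.1 Our Results and Previous Work

Chen, Rajaraman and Sundaram [3] asked how much congestion it costs to insist on a confluent flow, and Chen et al. [2] showed that the worst-case factor on $n$ nodes is $\Theta(\log n)$. Donovan, Shepherd, Vetta and Wilfong [5] settled the question for every $d\ge2$. They showed that a flow of congestion $U$ can be converted, in polynomial time, into a $d$-furcated flow of congestion at most $(1+\frac1{d-1})U$, and that this factor is best possible. Our contribution is a simpler proof of their theorem. Later work on the subject includes [8, 9]; our comparison is with [5], the only proof we have seen.

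That proof makes the flow acyclic and then alternates two operations. It contracts nodes of outdegree one, and it breaks *sawtooth cycles*, a device that goes back to [4, 2]. The outcome is analysed through an auxiliary digraph and its acyclic digon-tree representation [5, Theorems 3.1, 3.2 and 3.4]. This structure supplies an order in which to process the nodes [5, Lemmas 4.1 and 4.2], and the flow is redirected by induction along that order. Our proof needs no acyclicity assumption, contractions, digon-trees or processing order. The one structural fact it uses is that a node of a rooted forest has at most one parent.

Several ingredients are borrowed. The two-case rounding rule of Section 3 is adapted from the proof of [5, Theorem 4.3], and the example in Section 4 is also from [5]. Letting nodes ship to themselves is Orden's [7] reduction of transshipment to transportation. Rounding a fractional assignment along a rooted forest is familiar from Lenstra, Shmoys and Tardos [6]. What we add is the observation that padding every non-sink to load *exactly* $U$ lets the rule be applied at all nodes at once.

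### 1.2 Overview of the Algorithm

We want every non-sink to have a private outlet for its excess flow, so that excesses never pile up. Nodes of outdegree one are an obstacle, since many of them may share an out-neighbour. Phase I removes this obstacle by adding loops. Afterwards, a node that uses only one arc sends a full $U$ units along it, so no other node can share the head of that arc.

A second obstacle is that the excess a node must forward depends on decisions made upstream. Phase II avoids this by having every non-sink send $U+\frac{U}{d-1}$ units, whatever it receives. This routes at least the required demands, and the surplus is then discarded.

## 2. THE ALGORITHM: PHASE I - SATURATING THE NODES

Take a flow of congestion $U$. We assume $U>0$, as otherwise the flow is zero. At each non-sink $v$ add a loop $(v,v)$ whose value is $U$ minus the load of $v$. A loop is treated as an arc that both enters and leaves its node. The result is a flow $x$ in the enlarged network satisfying

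$$\mathrm{out}_x(v)=U\ \text{ for every non-sink } v,\qquad \ell_x(w)\le U\ \text{ for every node } w. \tag{1}$$

Let $B(x)$ be the undirected bipartite graph with a *tail* $v^-$ for each non-sink $v$, a *head* $w^+$ for each node $w$, and an edge $v^-w^+$ whenever $x(v,w)>0$. In particular, a positive loop at $v$ gives the edge $v^-v^+$.

**LEMMA 2.1.** *The flow $x$ can be modified, preserving (1), so that $B(x)$ is a forest. This forest can be rooted so that every tail has a child.*

PROOF. A cycle of $B(x)$ has even length. Alternately add and subtract $\epsilon$ on its edges, where $\epsilon$ is the least value on an edge being decreased. This preserves $\mathrm{in}_x$ and $\mathrm{out}_x$ at every node, removes at least one edge and creates none. Repeat until $B(x)$ is a forest.

Root each tree that has an edge at one of its tails. Suppose that a tail $v^-$ has no child. Since $\mathrm{out}_x(v)=U>0$, it has a parent $w^+$, and $x(v,w)=U$. Being a head, $w^+$ is not the root, so it has a parent $u^-\neq v^-$. Then $\ell_x(w)\ge x(v,w)+x(u,w)>U$, contrary to (1). □

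Fix this $x$ and this rooted forest. Deleting the loops from $x$ leaves a flow $f$ in $G$ of congestion at most $U$, which we call the *simplified flow*.

Say that $(v,w)$, possibly a loop, is a *child arc* if $w^+$ is a child of $v^-$. Every tail has a child, and every tail or head has at most one parent. Therefore:

- **(a)** At least one child arc leaves each non-sink.
- **(b)** Among the arcs leaving a node on which $x$ is positive, at most one is not a child arc.
- **(c)** At most one child arc enters each node.

## 3. THE ALGORITHM: PHASE II - SIMULTANEOUS ROUNDING

We first record the standard fact that sending too much does no harm.

**LEMMA 3.1.** *Let $y$ be nonnegative values on the arcs of $G$ with $\mathrm{out}_y(v)\ge \ell_y(v)$ at every non-sink $v$. Then there is a flow $g$ with $g\le y$ on every arc.*

PROOF. Among all $g$ with $0\le g\le y$ that satisfy the same inequalities, take one whose sum of arc values is least. Suppose that the inequality at $v$ is strict. Then some arc $(v,w)$ has positive value. Decreasing it slightly preserves the inequality at $v$ and can only help at $w$, contradicting minimality. Hence equality holds at every non-sink. □

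**THEOREM 3.2** (Donovan et al. [5]). *Let $d\ge2$ be an integer. Given a flow of congestion $U>0$, one can find in polynomial time a $d$-furcated flow $g$ for the same demands such that every node $w$ satisfies*

$$\ell_g(w)\ \le\ \ell_f(w)+\frac{U}{d-1}\ \le\ \Big(1+\frac1{d-1}\Big)U,$$

*where $f$ is the simplified flow of Phase I.*

PROOF. Put $c=\frac U{d-1}$, so that $dc=U+c$. Define new values $y$ on the arcs leaving each non-sink $v$, including its loop, as follows.

(i) *Fewer than $d$ child arcs leave $v$.* Keep the values $x$, and add $c$ on one child arc. There is one by (a).

(ii) *At least $d$ child arcs leave $v$.* Give $d$ of them the value $c$, and give every other arc leaving $v$ the value $0$.

In both cases $\mathrm{out}_y(v)=U+c$. In both cases $y$ is positive on at most $d$ arcs leaving $v$; in case (i) this follows from (b).

Only child arcs have increased, each by at most $c$. So (c) and (1) give, at every non-sink $v$,

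$$\ell_y(v)\ \le\ \ell_x(v)+c\ \le\ U+c\ =\ \mathrm{out}_y(v).$$

Now delete the loops. This lowers $\ell_y(v)$ and $\mathrm{out}_y(v)$ equally, so Lemma 3.1 yields a flow $g\le y$ in $G$, which is necessarily $d$-furcated. By (c) again, $y$ exceeds $f$ on at most one arc of $G$ entering any given node $w$, and there by at most $c$. Thus $\ell_g(w)\le \ell_f(w)+c\le U+c$.

Finally, Phase I cancels at most $|A|+|V|$ cycles, the values $y$ are set in one pass, and the minimisation in Lemma 3.1 is a linear program. So the running time is polynomial. □

A fractional flow of minimum congestion can be found by linear programming, and no $d$-furcated flow has smaller congestion. Starting from such a flow, we obtain the approximation guarantee of [5].

**COROLLARY 3.3.** *For $d\ge2$ and uniform node capacities, there is a $(1+\frac1{d-1})$-approximation algorithm for finding a single-sink $d$-furcated flow of minimum congestion.* □

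We add two remarks, neither of which is needed for the proof.

First, the conversion can be made purely combinatorial. In Lemma 3.1, $y$ is itself a flow for the larger demands $r'_v=\mathrm{out}_y(v)-\mathrm{in}_y(v)\ge r_v$ at the non-sinks. Flow decomposition [1, Section 3.5] writes it, in polynomial time, as a sum of flows on cycles and on paths to sinks, where the paths starting at $v$ carry $r'_v$ in total. To obtain $g$, drop the cycles and scale each path starting at $v$ by $r_v/r'_v$.

Second, the node-by-node bound refers to the flow left by Phase I rather than to the input flow, both here and in [5, Theorem 4.3]. Our Phase II also gives this bound for the particular flow $f$ left by the first phase of [5], on its contracted support. There $B(f)$ is a forest whose tails have degree at least two, so any rooting gives (a)–(c). Add the loops after rooting, and do not count them as child arcs. In case (i) a node then uses at most $d$ arcs besides its loop, and the rest of the proof is unchanged.

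## 4. A MATCHING LOWER BOUND

For completeness we verify that the factor cannot be improved, using the example of [5].

**THEOREM 4.1** (Donovan et al. [5]). *For every integer $d\ge2$ and every $\epsilon>0$, some network has a flow of congestion $1$ but no $d$-furcated flow of congestion below $1+\frac1{d-1}-\epsilon$.*

PROOF. Take a complete $k$-ary tree of depth $m$, directed away from the root, whose leaves are the sinks. Give the root demand $1$ and every other node demand $1-\frac1k$. Putting $\frac1k$ on each arc gives a flow in which every load is $1$.

In a $d$-furcated flow, a non-sink of load $L$ has an out-neighbour of load at least $1-\frac1k+\frac Ld$. Following such out-neighbours from the root, we reach a leaf of load at least

$$\Big(1-\frac1k\Big)\Big(1+\frac1d+\dots+\frac1{d^m}\Big).$$

This tends to $1+\frac1{d-1}$ as $k$ and $m$ grow. For a single-sink example, join every leaf to a new sink $t$ whose load is not counted. □

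## 5. CONCLUSION

Once every non-sink sends exactly $U$, the degree constraint can be met by a single rounding step on a bipartite forest. The constant has a direct explanation: each node accepts $c$ extra units, and $d$ such allowances must cover an outflow of $U+c$, so $c=\frac{U}{d-1}$. The argument uses uniform capacities twice, first to give every tail a child and then to let one value of $c$ serve all nodes. It does not address the questions on non-uniform capacities, costs and equal splitting raised in [5].

## 6. REFERENCES

[1] R. Ahuja, T. Magnanti and J. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice-Hall, 1993.

[2] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, "(Almost) tight bounds and existence theorems for confluent flows", *Proc. 36th STOC*, pp. 529–538, 2004.

[3] J. Chen, R. Rajaraman and R. Sundaram, "Meet and merge: approximation algorithms for confluent flows", *Proc. 35th STOC*, pp. 373–382, 2003.

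[4] Y. Dinitz, N. Garg and M. Goemans, "On the single-source unsplittable flow problem", *Combinatorica*, **19**, pp. 17–41, 1999.

[5] P. Donovan, B. Shepherd, A. Vetta and G. Wilfong, "Degree-constrained network flows", *Proc. 39th STOC*, pp. 681–688, 2007.

[6] J. K. Lenstra, D. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines", *Mathematical Programming*, **46**, pp. 259–271, 1990.

[7] A. Orden, "The transhipment problem", *Management Science*, **2(3)**, pp. 276–285, 1956.

[8] L. Séguin-Charbonneau, *Confluent, Bifurcated and Unsplittable Flows*, M.Sc. thesis, McGill University, 2009.

[9] F. B. Shepherd, "Single-sink multicommodity flow with side constraints", in W. Cook, L. Lovász and J. Vygen (eds.), *Research Trends in Combinatorial Optimization*, Springer, 2009.
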